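# Sensitivity of projection correlation to dimension

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Projection correlation is defined for random vectors of any dimensions $p$ and $q$ without moment conditions. We determine its worst-case dependence on these dimensions, assuming only that neither vector has an atom. The squared projection covariance of such a $p$-dimensional vector with itself is at least $1/(3p)$, and the constant $1/3$ cannot be improved. With $d=\max(p,q)$, the minimax root mean squared error for estimating the squared projection correlation from $n$ observations, under atomless contamination of proportion $\varepsilon$, is of order $\min(1,d^{1/4}n^{-1/2}+\varepsilon d^{1/2})$. Without contamination, uniformly consistent estimation is therefore possible if and only if $d=o(n^2)$, whereas the usual sample coefficient is uniformly consistent if and only if $d=o(n)$. Reweighting the three sums in the usual estimator attains the optimal rate. We also find the exact limit, as $p$ and $q$ diverge, of the largest projection correlation that contamination can create between independent vectors.

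*Some key words:* Contamination; High dimension; Minimax rate; Projection correlation; Random triangle.

## 1. INTRODUCTION

Consider random vectors $X\in\mathbb R^p$ and $Y\in\mathbb R^q$, neither of which has an atom, and write $d=\max(p,q)$. Zhu et al. (2017) measure their dependence by

$$
\rho=\{\mathrm{PC}(X,Y)\}^2=\frac{\{\mathrm{Pcov}(X,Y)\}^2}{\mathrm{Pcov}(X,X)\,\mathrm{Pcov}(Y,Y)}, \tag{1}
$$

where the projection covariance, Pcov, is built from the angles of random triangles. We ask how small the denominator of (1) can be, and what this costs when $\rho$ is estimated. Angles are bounded, so each projection covariance can be estimated with an absolute error that does not depend on the distribution or the dimensions. Their ratio need not inherit this property.

Related questions have been studied for the distance correlation of Székely et al. (2007). Székely & Rizzo (2013) showed that its sample version can approach one for independent vectors as the dimensions grow, and they corrected the bias; see also Székely & Rizzo (2014). Edelmann et al. (2020) gave inequalities for the distance variance. Leyder et al. (2024) showed that distance covariance has a bounded influence function but breakdown value zero.

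For projection correlation, Zhu et al. (2017) derived limit distributions in fixed dimensions, and reported from simulations that their test is comparatively insensitive to dimension. Kim et al. (2020) and Xu & Zhu (2022) established robustness and minimax separation rates for tests based on averaging over projections, and Zhang & Zhu (2024) modified the statistic for testing in high dimensions. The closest result on estimation that we know of is the exponential inequality of Liu et al. (2022), who used the sample coefficient for feature screening. Their exponent involves $\mathrm{Pcov}(X,X)$ and $\mathrm{Pcov}(Y,Y)$, so the effect of dimension is left implicit.

We prove two geometric inequalities, valid for every distribution without atoms. The first is $\{\mathrm{Pcov}(X,X)\}^2\ge 1/(3p)$, with a sharp constant. Its left-hand side is an average over the vertex at which angles are measured, and the second inequality states that no vertex in $\mathbb R^p$ gives more than an absolute constant times this average. Together they show that a sample size of order $d^{1/2}$ is sufficient for estimating $\rho$ to any fixed accuracy. We show that this order is necessary for small fixed error, and that the estimator of Zhu et al. (2017) needs order $d$. Finally, we calculate the limiting maximum bias at independence. When $p=q$, it becomes substantial at a contamination proportion of order $p^{-1/2}$. All these results concern the value of the coefficient, rather than the power of the associated test.

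## 2. PROJECTION VARIANCE

### 2.1. *Motivation*

Let $\mathcal P(p,q)$ be the class of laws on $\mathbb R^p\times\mathbb R^q$ whose two marginal laws have no atoms. No density or moment is required. Throughout, $c$ and $C$ are positive absolute constants that may change between occurrences, and $A\asymp B$ means $cB\le A\le CB$.

Write $\angle(x,z,x')$ for the angle between $x-z$ and $x'-z$. For independent copies $(X_i,Y_i)$ of $(X,Y)$, let $a_{klr}=\angle(X_k,X_r,X_l)$ and $b_{klr}=\angle(Y_k,Y_r,Y_l)$, both set to zero if $k=r$ or $l=r$. Put

$$
h_{ijklr}=\tfrac14(a_{ikr}+a_{jlr}-a_{ilr}-a_{jkr})(b_{ikr}+b_{jlr}-b_{ilr}-b_{jkr}).
$$

Definition (3) of Zhu et al. (2017) is

$$
\{\mathrm{Pcov}(X,Y)\}^2=E(a_{125}b_{125})+E(a_{125}b_{345})-2E(a_{125}b_{135})=E(h_{12345}).
$$

We write $v_X=\mathrm{Pcov}(X,X)$ and $v_Y=\mathrm{Pcov}(Y,Y)$, and call $v_X^2$ the projection variance of $X$.

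We use the representation of such quantities by covariance operators (Gretton et al., 2005; Lyons, 2013). The series $\arcsin t=\sum_{j\ge1}\gamma_jt^j$ has nonnegative coefficients, with $\gamma_1=1$. For $y$ in the closed unit ball, define the Hilbert space vector $\Phi(y)=(\gamma_j^{1/2}y^{\otimes j})_{j\ge1}$, so that

$$
\langle\Phi(y),\Phi(y')\rangle=\arcsin(y^{\mathrm T}y'). \tag{2}
$$

Let $u_z(x)=(x-z)/\|x-z\|$ and $\phi_z(x)=\Phi\{u_z(x)\}$. Then $\|\phi_z(x)\|^2=\pi/2$ and $\langle\phi_z(x),\phi_z(x')\rangle=\pi/2-\angle(x,z,x')$. Define

$$
\Gamma_z=\mathrm{cov}\{\phi_z(X)\},\qquad \Gamma'_w=\mathrm{cov}\{\phi_w(Y)\},\qquad \Gamma_{z,w}=\mathrm{cov}\{\phi_z(X),\phi_w(Y)\}.
$$

For operators and matrices, $\|\cdot\|$ is the Hilbert–Schmidt norm. Centring $\phi_z$ amounts to doubly centring the angle. Hence, for $(Z,W)$ distributed as $(X,Y)$,

$$
\{\mathrm{Pcov}(X,Y)\}^2=E\|\Gamma_{Z,W}\|^2,\qquad v_X^2=E\|\Gamma_Z\|^2,\qquad \|\Gamma_{z,w}\|^2\le\|\Gamma_z\|\,\|\Gamma'_w\|, \tag{3}
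$$

the last by the Cauchy–Schwarz inequality. Also $\|\Gamma_z\|\le\mathrm{tr}(\Gamma_z)\le\pi/2$. Because double centring is an orthogonal projection,

$$
\|\Gamma_z\|^2=\min_f E\{\angle(X_1,z,X_2)-f(X_1)-f(X_2)\}^2. \tag{4}
$$

Let $\bar a(x,z)=E\{\angle(x,z,X)\}$ and $\bar a(z)=E\{\bar a(X,z)\}$. The angles of a triangle sum to $\pi$, and their cosines sum to at most $3/2$. By exchangeability,

$$
E\{\bar a(Z)\}=\pi/3,\qquad E\big\|E\{u_Z(X)\mid Z\}\big\|^2\le1/2, \tag{5}
$$

where $Z$ is independent of $X$.

The first component of $\phi_z(x)$ is $u_z(x)$. Therefore

$$
\|\Gamma_z\|\ge\|\mathrm{cov}\{u_z(X)\}\|\ge p^{-1/2}\big[1-\|E\{u_z(X)\}\|^2\big],
$$

where the second step is the comparison of norm and trace familiar from Welch (1974). With (5), this gives $v_X^2\ge1/(4p)$. Obtaining the sharp constant requires a better $p$-dimensional subspace than the first component.

### 2.2. *Two inequalities*

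The subspace we use is a tangent space of $\Phi$ at a suitably chosen point of norm $2^{-1/2}$. It gives a bound that is linear in the mean angle.

**PROPOSITION 1.** *If $U$ and $U'$ are independent and identically distributed unit vectors in $\mathbb R^p$, then*

$$
3p\,\|\mathrm{cov}\{\Phi(U)\}\|^2\ge1+\frac4{\sqrt3}\Big[E\{\arccos(U^{\mathrm T}U')\}-\frac\pi3\Big].
$$

By (5), the last term vanishes on averaging over the vertex.

**THEOREM 1.** *For every $p\ge1$ and every $X\in\mathbb R^p$ without atoms,*

$$
\{\mathrm{Pcov}(X,X)\}^2\ge\frac1{3p}.
$$

*If $X$ is uniform on the unit sphere, then $\{\mathrm{Pcov}(X,X)\}^2=1/(3p)+O(p^{-2})$ as $p\to\infty$.*

Some restriction on atoms is necessary, since a constant vector has zero projection variance.

A small projection variance would be hard to estimate if it came mainly from a few rare vertices. The next theorem rules this out.

**THEOREM 2.** *There is an absolute constant $C$ such that, for every $p\ge1$ and every $X\in\mathbb R^p$ without atoms,*

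$$
\sup_{z\in\mathbb R^p}\|\Gamma_z\|\le C\,\mathrm{Pcov}(X,X).
$$

The proof shows that a small projection variance forces most triangles to be nearly equilateral. Hall et al. (2005) derived this geometry for high-dimensional data from moment and mixing conditions. Here it follows from the value of $v_X$ alone.

## 3. ESTIMATION AND CONTAMINATION

### 3.1. *Minimax rates*

Let $n\ge5$, and let a subscript $+$ denote summation over an index. Zhu et al. (2017) estimate the squared projection covariance by

$$
\hat V(X,Y)=\hat S_1+\hat S_2-2\hat S_3=n^{-5}\sum_{i,j,k,l,r=1}^nh_{ijklr},
$$

where

$$
\hat S_1=n^{-3}\sum_{k,l,r}a_{klr}b_{klr},\qquad \hat S_2=n^{-5}\sum_ra_{++r}b_{++r},\qquad \hat S_3=n^{-4}\sum_{k,r}a_{k+r}b_{k+r}.
$$

Their estimator of $\rho$ is $\hat\rho=\hat V(X,Y)/\{\hat V(X,X)\hat V(Y,Y)\}^{1/2}$.

Let $\tilde V(X,Y)$ be the average of $h_{ijklr}$ over distinct indices. This amounts to applying the bias correction of Székely & Rizzo (2014) at each vertex, and counting coincident indices gives

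$$
\tilde V(X,Y)=\frac{n^2}{(n-1)(n-4)}\Big\{\hat S_1+\frac{n^2}{(n-2)(n-3)}\hat S_2-\frac{2n}{n-3}\hat S_3\Big\}.
$$

It therefore costs no more to compute than $\hat V$. Define

$$
\tilde\rho=\frac{\max\{\tilde V(X,Y),0\}}{\{\tilde V(X,X)\tilde V(Y,Y)\}^{1/2}}.
$$

We take $0/0=0$ in both estimators. The Cauchy–Schwarz inequality gives $|\hat\rho|\le1$ and $0\le\tilde\rho\le1$.

**THEOREM 3.** *Let $(X,Y)$ have law $P\in\mathcal P(p,q)$, and put $v=\min(v_X,v_Y)$, so that $v\ge(3d)^{-1/2}$.*

(i) *For every $n\ge5$, $E\{\tilde\rho^{1/2}-\mathrm{PC}(X,Y)\}^2\le C/(nv)$.*

(ii) *If $P'\in\mathcal P(p,q)$ is within total variation distance $\varepsilon$ of $P$, then $|\rho(P')-\rho(P)|\le C\varepsilon/v$.*

Thus $v^{-2}$ acts as an effective dimension, to which $\tilde\rho$ adapts without tuning. To assess optimality we use the contamination model of Huber (1964). For an estimator $T$ based on $n$ observations, let

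$$
R(T,\varepsilon)=\sup_{P,Q\in\mathcal P(p,q)}\big[E\{T-\rho(P)\}^2\big]^{1/2},
$$

where the observations are drawn independently from $(1-\varepsilon)P+\varepsilon Q$.

**THEOREM 4.** *Uniformly in $n\ge5$, $p,q\ge1$ and $0\le\varepsilon\le1/2$, the following hold.*

(i) *With the infimum taken over all estimators,*

$$
\inf_TR(T,\varepsilon)\asymp R(\tilde\rho,\varepsilon)\asymp\min\big(1,\ d^{1/4}n^{-1/2}+\varepsilon d^{1/2}\big).
$$

(ii) *For the estimator of Zhu et al. (2017),*

$$
R(\hat\rho,0)\asymp\min\big(1,\ d^{1/4}n^{-1/2}+d/n\big).
$$

Without contamination, $\hat\rho$ is rate-optimal when $d=O(n^{2/3})$, and suboptimal when $n^{2/3}\ll d\ll n^2$. Only the larger dimension matters, so a scalar $Y$ does not make the problem easier.

When $\varepsilon=0$, the rate in (i) is also the minimax rate for $\mathrm{PC}(X,Y)$ itself. The upper bound is Theorem 3(i), and the lower bound follows because squaring is Lipschitz on $[0,1]$.

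### 3.2. *Maximum bias at independence*

The constant in Theorem 1 determines how much apparent dependence contamination can create. Let $B_{p,q}(\varepsilon)$ be the supremum of $\rho\{(1-\varepsilon)P+\varepsilon Q\}$ over all $P,Q\in\mathcal P(p,q)$ such that $X$ and $Y$ are independent under $P$.

**THEOREM 5.** *Let $F(t)=4\pi^2t/(3+4\pi^2t)$. As $\min(p,q)\to\infty$, uniformly in $0\le\varepsilon\le1/2$,*

$$
B_{p,q}(\varepsilon)=\{F(\varepsilon^2p)F(\varepsilon^2q)\}^{1/2}+o(1).
$$

The limit is approached by independent uniform distributions on spheres, contaminated by one distant cluster. For illustration, take $p=q=1000$, the dimensions in Example 3 of Zhu et al. (2017). At $\varepsilon=0.01$ the limiting expression is $0.57$, which corresponds to a projection correlation of $0.75$.

## APPENDIX

### *Proofs*

We use three elementary facts repeatedly. First, the Hilbert–Schmidt norm is monotone on positive semidefinite operators. Second, under a mixture $(1-t)P+tQ$, bounded random vectors $\xi$ and $\xi'$ satisfy

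$$
\mathrm{cov}(\xi,\xi')=(1-t)\,\mathrm{cov}_P(\xi,\xi')+t\,\mathrm{cov}_Q(\xi,\xi')+t(1-t)\Delta\otimes\Delta', \tag{A1}
$$

where $\Delta$ and $\Delta'$ are the differences between their means under $Q$ and under $P$. Third, if $x=r(yy')^{1/2}$ with $|r|\le1$ and $y,y'\ge0$, then for every $r_0$,

$$
|r-r_0|\le|x-r_0|+|y-1|+|y'-1|, \tag{A2}
$$

because $(yy')^{1/2}$ lies between $y$ and $y'$. We write $t_+=\max(t,0)$, and $e_1$ for the first coordinate vector.

### *Proof of Proposition 1*

Put $\kappa=\sqrt3/4$, $\mu=E\{\Phi(U)\}$ and $\Gamma=\mathrm{cov}\{\Phi(U)\}$. Choose a unit vector $e$ that maximizes $E\{\arcsin(e^{\mathrm T}U/\sqrt2)\}$, and let

$$
\vartheta=\arcsin(e^{\mathrm T}U/\sqrt2),\qquad \xi=\sqrt3\tan\vartheta .
$$

The first-order condition is

$$
E(b^{\mathrm T}U/\cos\vartheta)=0\qquad(b\perp e). \tag{A3}
$$

Replacing $e$ by $-e$ preserves (A3), so we may assume that $E(\xi)\ge0$. Let $\delta=E(\xi)-1$ and $w=E\{(\xi-1)^2\}/4$. Since $\xi^2\le3$, we have $\delta\ge-1$ and $\delta^2/4\le w\le1$.

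We first bound $\|\Gamma\|$. Let $\Phi_0=\Phi(e/\sqrt2)$, and let $\dot\Phi_b$ be the derivative of $\Phi$ at $e/\sqrt2$ in the direction $b$. Differentiating (2) gives

$$
\langle\Phi(U),\dot\Phi_b\rangle=\frac{b^{\mathrm T}U}{\cos\vartheta},\qquad
\langle\dot\Phi_b,\dot\Phi_{b'}\rangle=\frac2{\sqrt3}\Big\{b^{\mathrm T}b'+\frac{(e^{\mathrm T}b)(e^{\mathrm T}b')}3\Big\},\qquad
\langle\Phi_0,\dot\Phi_e\rangle=\Big(\frac23\Big)^{1/2}.
$$

Let $\Pi$ be the orthogonal projection onto the $p$-dimensional space $\{\dot\Phi_b:b\in\mathbb R^p\}$, and let $\nu=\dot\Phi_e/\|\dot\Phi_e\|$. Using an orthonormal basis of $\mathbb R^p$ that contains $e$, we obtain

$$
\|\Pi\Phi(U)\|^2=\kappa(2+\xi^2/3),\qquad \langle\Phi(U),\nu\rangle=\kappa^{1/2}\xi,\qquad \langle\Phi_0,\nu\rangle=\kappa^{1/2}.
$$

By (A3), $\Pi\mu=\kappa^{1/2}E(\xi)\nu$. Hence, with $s=w-\delta-3\delta^2/4$,

$$
(3p)^{1/2}\|\Gamma\|\ge\sqrt3\,\mathrm{tr}(\Pi\Gamma\Pi)=\tfrac32+\tfrac14E(\xi^2)-\tfrac34\{E(\xi)\}^2=1+s\ge0. \tag{A4}
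$$

Next we bound $\|\mu\|$. The vector $\Phi_0-\kappa^{1/2}\nu$ is orthogonal to $\nu$. Its squared norm is $\pi/6-\kappa=\beta\kappa$, where $\beta=0.209\ldots<1/4$, and its inner product with $\mu$ is $E(\vartheta-\kappa\xi)$.

The function $\xi\mapsto\arctan(\xi/\sqrt3)$ has value $\pi/6$ and derivative $\kappa$ at $\xi=1$. Its second derivative, $-2\sqrt3\,\xi/(3+\xi^2)^2$, is everywhere at least $-\kappa/2$. Taylor's theorem therefore gives $E(\vartheta-\kappa\xi)\ge\kappa(\beta-w)$. By Bessel's inequality,

$$
\kappa^{-1}(\|\mu\|^2-\pi/6)\ge2\delta+\delta^2+\{(\beta-w)_+^2/\beta-\beta\}. \tag{A5}
$$

The expression in braces is nonincreasing in $\beta$. At $\beta=1/4$ it equals $\psi(w)-2w$, where $\psi(w)=4w^2$ for $w\le1/4$ and $\psi(w)=2w-1/4$ otherwise. Adding the square of (A4) to (A5) yields

$$
3p\|\Gamma\|^2-1+\kappa^{-1}(\|\mu\|^2-\pi/6)\ge s^2+\psi(w)-\delta^2/2. \tag{A6}
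$$

We show that the right-hand side is nonnegative. If $\delta\ge0$, then, as $\psi(w)\ge w^2$ on $[0,1]$,

$$
s^2+\psi(w)\ge(w-s)^2/2=(\delta+3\delta^2/4)^2/2\ge\delta^2/2.
$$

If $\delta=-t$ with $0\le t\le1$, then $w\ge t^2/4$ gives $s\ge t-t^2/2\ge0$ and $\psi(w)\ge t^4/4$. Thus

$$
s^2+\psi(w)\ge(t-t^2/2)^2+(t^2/2)^2\ge t^2/2.
$$

Since $\|\mu\|^2=\pi/2-E\{\arccos(U^{\mathrm T}U')\}$, the proposition follows from (A6).

### *Proof of Theorem 1*

Apply Proposition 1 to $U=u_z(X)$ and integrate over $z$. By (3) and (5), $3pv_X^2\ge1$.

Now let $X$ be uniform on the unit sphere, and put $t_{ij}=X_i^{\mathrm T}X_j$ and $t=(t_{12},t_{13},t_{23})$. Then

$$
a_{123}=\arccos\frac{1+t_{12}-t_{13}-t_{23}}{2(1-t_{13})^{1/2}(1-t_{23})^{1/2}}
=\frac\pi3-\frac{t_{12}}{\sqrt3}+\frac{t_{13}+t_{23}}{2\sqrt3}+r(t). \tag{A7}
$$

Here $|r(t)|\le C\|t\|^2$, and $r(t)$ differs from a fixed quadratic form by at most $C\|t\|^3$. These bounds hold near zero by Taylor's theorem and elsewhere by boundedness.

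Double centring given $X_3$ fixes $t_{12}$ and annihilates constants, $t_{13}$ and $t_{23}$. We have $E(t_{12}^2)=1/p$, $E\|t\|^4=O(p^{-2})$ and $E(t_{12}t_{13}t_{23})=p^{-2}$. All other third moments vanish by symmetry. It follows that

$$
v_X^2=\frac1{3p}-\frac2{\sqrt3}E\{t_{12}r(t)\}+O[E\{r(t)^2\}]=\frac1{3p}+O(p^{-2}).
$$

### *Proof of Theorem 2*

**LEMMA A1.** *If $X$ has no atoms, then $E\{(a_{123}-\pi/3)^2\}\le6\pi v_X$.*

*Proof.* Let $\mu_z=E\{\phi_z(X)\}$. Given $X_3=z$, the variance of $a_{123}$ is

$$
2\langle\mu_z,\Gamma_z\mu_z\rangle+\|\Gamma_z\|^2\le(3\pi/2)\|\Gamma_z\|.
$$

Hence $E\{a_{123}-\bar a(X_3)\}^2\le3\pi v_X/2$. Because the angles sum to $\pi$, the variable $\sum_{i=1}^3\{\pi/3-\bar a(X_i)\}$ is the sum of three such residuals. Its terms are independent and centred, so $3\,\mathrm{var}\{\bar a(X)\}\le9(3\pi v_X/2)$. Adding the two components of the variance of $a_{123}$ proves the lemma. $\square$

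**LEMMA A2.** *Let $X\in\mathbb R^p$ have no atoms, and let $U$ be a unit vector on the same probability space with $\|E(U)\|^2\le3/4$. Put $\delta=\|\mathrm{cov}(U)\|+E\{\min(1,\|X-U\|^2)\}$. Then $\|\Gamma_z\|\le C\delta$ for every $z$.*

*Proof.* Let $m=E(U)$, $\tau=1-\|m\|^2\in[1/4,1]$ and $D=(\tau+\|z-m\|^2)^{1/2}$. Then $D\ge1/2$ and $\|z\|\le3D$. Define

$$
r(x)=\|x-z\|-D,\qquad g(x)=\|x-m\|^2-\tau,\qquad t(x,x')=(x-m)^{\mathrm T}(x'-m),
$$

and $\ell(x)=|r(x)|+|g(x)|$. As $\|U\|=1$,

$$
\|U-z\|^2-D^2=-2z^{\mathrm T}(U-m),\qquad g(U)=-2m^{\mathrm T}(U-m).
$$

The first identity gives $|r(U)|\le2|z^{\mathrm T}(U-m)|/D$, so $E\{\ell(U)^2\}\le C\delta$. When $\|X-U\|\le1$, we have $\ell(X)\le\ell(U)+6\|X-U\|$. Therefore

$$
E[\min\{1,\ell(X)^2\}]\le C\delta. \tag{A8}
$$

With primes denoting values at $x'$, the half-angle formula gives

$$
\angle(x,z,x')=G(r,g,r',g',t)=2\arcsin\frac{\{2\tau+g+g'-2t-(r-r')^2\}^{1/2}}{2D(1+r/D)^{1/2}(1+r'/D)^{1/2}}.
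$$

When the five arguments vanish, the expression in braces is at least $1/2$ and the argument of the inverse sine is at most $2^{-1/2}$. The parameters $(\tau,1/D)$ lie in the compact set $1/4\le\tau\le1$, $0\le1/D\le\tau^{-1/2}$. There is thus an absolute constant $\eta\in(0,1)$ such that the first and second derivatives of $G$ are bounded by $C$ on $[-\eta,\eta]^5$.

Let $S=\{x:\ell(x)\le\eta\}$ and $f(x)=G\{r(x),g(x),0,0,0\}-G(0)/2$. For $x,x'\in S$,

$$
|\angle(x,z,x')-f(x)-f(x')|\le C\{|t(x,x')|+\ell(x)\ell(x')\}. \tag{A9}
$$

Indeed, if $|t|\le\eta$, setting $t=0$ changes $G$ by at most $C|t|$, and what remains is a mixed second difference. If $|t|>\eta$, then (A9) holds because its left-hand side is bounded.

By (A8), both $\mathrm{pr}(X\notin S)$ and $E\{\ell(X)^2I(X\in S)\}$ are at most $C\delta$. On the event $X\in S$ we have $\|X-U\|\le4$, so

$$
\begin{aligned}
\big[E\{t(X_1,X_2)^2I(X_1,X_2\in S)\}\big]^{1/2}
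&=\big\|E\{(X-m)(X-m)^{\mathrm T}I(X\in S)\}\big\|\\
&\le2\|\mathrm{cov}(U)\|+2E\{\|X-U\|^2I(X\in S)\}\le C\delta.
\end{aligned}
$$

Applying (4) to the law of $X$ given $X\in S$, and using (A9), we find that

$$
\mathrm{pr}(X\in S)\,\|\mathrm{cov}\{\phi_z(X)\mid X\in S\}\|\le C\delta,
$$

with the left-hand side read as zero if $S$ is null. By (A1), the rest of $\Gamma_z$ has norm at most $C\,\mathrm{pr}(X\notin S)\le C\delta$. $\square$

We now prove the theorem. If all the angles of a triangle are within $\pi/6$ of $\pi/3$, the law of sines shows that the ratio of any two sides is a Lipschitz function of the angles. Lemma A1 therefore gives

$$
E\Big[\min\Big\{1,\Big(\frac{\|X_1-X_3\|}{\|X_2-X_3\|}-1\Big)^2\Big\}\Big]\le Cv_X.
$$

By Markov's inequality, (3) and (5), there are distinct points $x_2$ and $x_3$ such that

$$
\|E\{u_{x_3}(X)\}\|^2\le\frac34,\qquad \|\Gamma_{x_3}\|\le10v_X,\qquad
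E\Big[\min\Big\{1,\Big(\frac{\|X-x_3\|}{\|x_2-x_3\|}-1\Big)^2\Big\}\Big]\le10Cv_X,
$$

since for $(X_2,X_3)$ these conditions fail with probabilities at most $2/3$, $1/10$ and $1/10$. Translation and rescaling preserve angles, so we may take $x_3=0$ and $\|x_2\|=1$. Lemma A2 then applies to $U=X/\|X\|$ with $\delta\le Cv_X$, which completes the proof.

### *Proof of Theorem 3*

Put $\theta=\mathrm{Pcov}(X,Y)$ and $\sigma=(v_Xv_Y)^{1/2}$, so that $\theta\le\sigma\le\pi/2$. By (3) and Theorem 2,

$$
\sup_{z,w}\|\Gamma_{z,w}\|\le C\sigma. \tag{A10}
$$

Let $O_i=(X_i,Y_i)$ and $h=h_{12345}$. The variance formula for $U$-statistics (Hoeffding, 1948) implies that

$$
\mathrm{var}\{\tilde V(X,Y)\}\le Cn^{-1}\max_{1\le i\le5}E\{E(h\mid O_i)^2\}+Cn^{-2}E(h^2).
$$

Given $O_5=(z,w)$, write $\Delta_{ij}=\phi_z(X_i)-\phi_z(X_j)$ and $\Delta'_{ij}=\phi_w(Y_i)-\phi_w(Y_j)$. Then

$$
4h=\langle\Delta_{12},\Delta_{34}\rangle\langle\Delta'_{12},\Delta'_{34}\rangle.
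$$

The two factors are bounded and have unconditional second moments $4v_X^2$ and $4v_Y^2$. Their fourth moments are thus at most $Cv_X^2$ and $Cv_Y^2$, and $E(h^2)\le C\sigma^2$.

Next, $E(h\mid O_5)=\|\Gamma_{z,w}\|^2$, whose second moment is at most $C\sigma^2\theta^2$ by (A10). Moreover, $E(h\mid O_1,O_2,O_5)=\langle\Delta_{12},\Gamma_{z,w}\Delta'_{12}\rangle/2$. As $\Delta'_{12}$ is bounded, the second moment of this expression given $O_5$ is at most

$$
C\,\mathrm{tr}(\Gamma_{z,w}^*\Gamma_z\Gamma_{z,w})\le Cv_X\|\Gamma_{z,w}\|^2,
$$

by Theorem 2. The same bound holds with $v_Y$ in place of $v_X$. Jensen's inequality and symmetry give $E\{E(h\mid O_i)^2\}\le C\sigma\theta^2$ for $i\le4$. Since $\tilde V$ is unbiased,

$$
E\{\tilde V(X,Y)-\theta^2\}^2\le C\Big(\frac{\sigma\theta^2}n+\frac{\sigma^2}{n^2}\Big). \tag{A11}
$$

The quantity $(\tilde V_+^{1/2}-\theta)^2$ is bounded by $|\tilde V-\theta^2|$ and, if $\theta>0$, by $(\tilde V-\theta^2)^2/\theta^2$. Using the first bound when $\theta^2\le\sigma/n$ and the second otherwise, we obtain

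$$
E\{\tilde V(X,Y)_+^{1/2}/\sigma-\mathrm{PC}(X,Y)\}^2\le C/(n\sigma)\le C/(nv).
$$

The same argument applies to $(X,X)$ and $(Y,Y)$. Part (i) now follows from (A2).

For part (ii), the vectors $\phi_z$ are bounded, so replacing $P$ by $P'$ changes each $\Gamma_{z,w}$ by at most $C\varepsilon$ in norm. By (A10), it changes $\|\Gamma_{z,w}\|^2$ by at most $C(\varepsilon\sigma+\varepsilon^2)$. Changing the law of the vertex in (3) contributes at most $C\varepsilon\sigma^2$ more. The change in $\theta^2$, divided by $\sigma^2$, is therefore at most $C(\varepsilon/v+\varepsilon^2/v^2)$. The same holds for the relative changes in $v_X^2$ and $v_Y^2$. The result follows from (A2) if $\varepsilon\le v$, and is trivial otherwise.

### *Proof of Theorem 4*

By symmetry, assume that $p=d$. The lower bounds rest on one example.

**LEMMA A3.** *There exist $P_0,P_1\in\mathcal P(p,q)$ and $0<\lambda\le\min(1,Cp^{-1/2})$ with the following properties. Under $P_0$, we have $v_X\le Cp^{-1/2}$, $v_Y\ge c$ and $\rho\ge c$. Writing $P_t=(1-t)P_0+tP_1$, we have $\rho(P_\lambda)\le\rho(P_0)/2$.*

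*Proof.* Suppose first that $p$ is large. Let $T$ be uniform on $[-1,1]$, and let $S$ be independent of $T$ and uniform on the unit sphere of $\mathbb R^{p-1}$. Put $X=(p^{-1/4}T,S)$ and $Y=Te_1$. Let $P_0$ be the law of $(X,Y)$ and $P_1$ the law of $(X+100e_1,Y)$.

Under every $P_t$, the vector $Y$ lies on a line, so $v_Y\ge3^{-1/2}$ by Theorem 1. Under $P_0$, Lemma A2 with $U=(0,S)$ gives $v_X\le Cp^{-1/2}$.

Fix a vertex $z=(p^{-1/4}t,s)$, $w=te_1$ in the support of $P_0$. The first coordinate of $u_z(X)$ is nondecreasing in $T$, with derivative $p^{-1/4}\|S-s\|^2/\|X-z\|^3$. This derivative is at least $cp^{-1/4}$ on the event $s^{\mathrm T}S\le0$, which has probability $1/2$. Two nondecreasing functions of $T$ have nonnegative covariance, so

$$
\|\Gamma_{z,w}\|\ge\mathrm{cov}\{e_1^{\mathrm T}u_z(X),\mathrm{sign}(T-t)\}\ge cp^{-1/4}\,\mathrm{cov}\{T,\mathrm{sign}(T-t)\}=cp^{-1/4}(1-t^2)/2.
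$$

Thus $\{\mathrm{Pcov}(X,Y)\}^2\ge cp^{-1/2}$, and $\rho(P_0)\ge c$.

At such a vertex with $t\ge0$, the mean of $e_1^{\mathrm T}u_z(X)$ is at most $1/2$ under $P_0$ and at least $0.9$ under $P_1$. By (A1), $v_X\ge c\lambda$ under $P_\lambda$ whenever $\lambda\le1/2$. On the other hand, (A1) and (A10) give $\mathrm{Pcov}(X,Y)\le C(p^{-1/4}+\lambda)$ under $P_\lambda$. Hence

$$
\rho(P_\lambda)\le C(p^{-1/2}/\lambda+\lambda).
$$

Taking $\lambda=C_0p^{-1/2}$, with $C_0$ a large absolute constant, proves the lemma for all $p$ exceeding an absolute constant.

For the remaining $p$, let $P_0$ be the law of $(Te_1,Te_1)$, let $P_1$ be the product of its margins, and take $\lambda=1$. Then $\rho(P_0)=1$ and $\rho(P_1)=0$. $\square$

We first prove part (i). The upper bound follows from Theorem 3(i), applied to the contaminated law, together with Theorem 3(ii).

For the lower bound we use Le Cam's two-point method (Tsybakov, 2009, Ch. 2). If two laws of the sample are within total variation distance $1/2$, then any estimator has, under one of them, root mean squared error at least $c$ times the difference between the two parameter values.

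By the Cauchy–Schwarz inequality, the Hellinger affinity of $P_{\sin^2s}$ and $P_{\sin^2s'}$ is at least $\cos(s-s')$. Divide $[0,\arcsin\lambda^{1/2}]$ into $N\le1+\pi(n\lambda)^{1/2}$ intervals of length at most $n^{-1/2}/2$. By Lemma A3, $\rho$ changes by at least $c/N$ across one of them. The corresponding laws of the sample have affinity at least $7/8$, and hence total variation distance less than $1/2$. Taking $Q=P$ in the definition of the risk gives

$$
\inf_TR(T,\varepsilon)\ge c\min(1,d^{1/4}n^{-1/2}). \tag{A12}
$$

For $\varepsilon>0$, divide $[0,\lambda]$ instead into $\lceil\lambda/\varepsilon\rceil$ intervals of length at most $\varepsilon$. Across one of them, say $[t,t']$, $\rho$ changes by at least $c\min(1,\varepsilon d^{1/2})$. With $s=(1-\varepsilon)(t'-t)/\varepsilon\in[0,1]$,

$$
(1-\varepsilon)P_t+\varepsilon P_s=(1-\varepsilon)P_{t'}+\varepsilon P_0.
$$

The two contaminated laws coincide, so $\inf_TR(T,\varepsilon)\ge c\min(1,\varepsilon d^{1/2})$. This proves part (i).

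Next we prove part (ii). Put $\alpha=d^{1/4}n^{-1/2}$. By (A12) and boundedness, we may assume that $\alpha\le1$. By (A11) and Theorem 1, each of $\tilde V(X,Y)/\sigma^2$, $\tilde V(X,X)/v_X^2$ and $\tilde V(Y,Y)/v_Y^2$ has standard deviation at most $C\alpha$. Only a fraction $O(1/n)$ of index tuples contain a repetition, so $|\hat V-\tilde V|\le C/n$. Theorem 1 and (A2) now give $R(\hat\rho,0)\le C(\alpha+d/n)$.

For the reverse inequality, all terms of $\hat V(X,X)$ are nonnegative. Consider those with $k=i$ and $i,j,l,r$ distinct. The angles of every sample triangle sum to $\pi$, so the average of $a_{iir}+a_{jlr}-a_{ilr}-a_{jir}$ over these indices is exactly $-\pi/3$. By Jensen's inequality,

$$
\hat V(X,X)\ge\frac{n(n-1)\cdots(n-4)}{n^5}\,\tilde V(X,X)+\frac cn .
$$

Under $P_0$ we have $v_X^2\le C/d$, $v_Y\ge c$ and $\sigma^2\ge cd^{-1/2}$. Let $\beta=\min(1,d/n)$. By Chebyshev's inequality, with probability at least $1/2$,

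$$
\frac{\hat V(X,Y)}{\sigma^2}\le\rho+C\alpha,\qquad
\frac{\hat V(X,X)}{v_X^2}\ge1+c\beta-C\alpha,\qquad
\frac{\hat V(Y,Y)}{v_Y^2}\ge1-C\alpha.
$$

Since $\rho\ge c$, these inequalities imply $\hat\rho\le\rho-c\beta$ whenever $\alpha/\beta$ is below a small absolute constant. Otherwise (A12) already gives $R(\hat\rho,0)\ge c\beta$. Combining this bound with (A12) completes the proof.

### *Proof of Theorem 5*

Let $P$ be a product law, and let $\Gamma_z$, $\mu_z$, $\bar a$ and $v_X$ refer to $P$. Put $P_\varepsilon=(1-\varepsilon)P+\varepsilon Q$ and $\Delta_z=E_Q\{\phi_z(X)\}-\mu_z$, and define

$$
M_z=\mathrm{cov}_Q\{\phi_z(X)\}+(1-\varepsilon)\Delta_z\otimes\Delta_z.
$$

Define $\Delta'_w$, $M'_w$ and $M_{z,w}$ analogously. By (A1), the covariance operator of $\phi_z(X)$ under $P_\varepsilon$ is $(1-\varepsilon)\Gamma_z+\varepsilon M_z$, and the cross-covariance operator is $\varepsilon M_{z,w}$.

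We first prove the upper bound. The three operators $M$ are the second moment operators under $Q$ of the vector $\phi_z(X)-E_Q\{\phi_z(X)\}+(1-\varepsilon)^{1/2}\Delta_z$ and its analogue for $Y$. Hence $\|M_{z,w}\|^2\le\|M_z\|\,\|M'_w\|$, as in (3).

Let $m_X^2$ be the mean of $\|M_Z\|^2$ under $P_\varepsilon$, and define $m_Y$ similarly. Positive semidefinite operators have nonnegative inner product, so (3) gives

$$
\rho(P_\varepsilon)\le(A_XA_Y)^{1/2},\qquad A_X=\frac{\varepsilon^2m_X^2}{(1-\varepsilon)^3v_X^2+\varepsilon^2m_X^2},
$$

with $A_Y$ defined likewise. It suffices to show that $A_X\le F(\varepsilon^2p)+o(1)$ uniformly.

If $\varepsilon>p^{-1/4}$, this is immediate because $F(\varepsilon^2p)\to1$. For $\varepsilon\le p^{-1/4}$, it is enough to prove that

$$
m_X^2/v_X^2\le\{1+o(1)\}\,4\pi^2p/3. \tag{A13}
$$

We have

$$
\|M_z\|\le\mathrm{tr}(M_z)\le E_Q\|\phi_z(X)-\mu_z\|^2=2E_Q\{\bar a(X,z)\}-\bar a(z)\le2\pi. \tag{A14}
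$$

This proves (A13) when $v_X^2\ge3/p$, so assume that $v_X^2<3/p$.

Fix $x$, and let $Z$ and $Z'$ be independent copies of $X$ under $P$. The angles of the triangle $(x,Z,Z')$ at $Z$ and $Z'$ sum to at most $\pi$. Given $Z$, the angle at $Z$ has mean $\bar a(x,Z)$ and variance $\langle\phi_Z(x),\Gamma_Z\phi_Z(x)\rangle\le(\pi/2)\|\Gamma_Z\|$. If both $\bar a(x,Z)$ and $\bar a(x,Z')$ exceed $\pi/2+t$, one of the two angles must fall more than $t$ below its conditional mean. Therefore

$$
[\mathrm{pr}\{\bar a(x,Z)>\pi/2+t\}]^2\le\pi v_X/t^2\qquad(t>0).
$$

It follows that $E[\{\bar a(x,Z)-\pi/2\}_+]\to0$ uniformly in $x$. By Lemma A1, $E|\bar a(Z)-\pi/3|\to0$. Since vertices drawn from $Q$ have probability $\varepsilon\to0$, (A14) gives $m_X^2\le(2\pi/3)^2+o(1)$. Theorem 1 now yields (A13).

Next we prove the lower bound. Contamination neighbourhoods increase with $\varepsilon$, and $F(t)\to1$ as $t\to\infty$. We may therefore assume that $0<\varepsilon\le\min(p,q)^{-1/4}$. Let $P$ be the product of the uniform distributions on the unit spheres. Let $Q$ be the law of $(Te_1,Te_1)$, with $T$ uniform on $[L,L+1]$.

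Let $L\to\infty$ with $p$, $q$ and $\varepsilon$ fixed. For vertices on the spheres,

$$
M_z\to(1-\varepsilon)\Delta_z\otimes\Delta_z,\qquad M_{z,w}\to(1-\varepsilon)\Delta_z\otimes\Delta'_w,
$$

where now $\Delta_z=\Phi(e_1)-\mu_z$, and similarly for $\Delta'_w$. Let $\omega(x,z)$ be the angle between $e_1$ and $x-z$. Then

$$
\|\Delta_z\|^2=2E\{\omega(X,z)\}-\bar a(z),\qquad
\langle\Delta_z,\Gamma_z\Delta_z\rangle=\mathrm{var}\{\omega(X,z)-\bar a(X,z)\}.
$$

The direction of $X-Z$ is uniform, so $E\{\omega(X,Z)-\pi/2\}^2=O(1/p)$. By (A7), $E\{(a_{123}-\pi/3)^2\}=O(1/p)$. Consequently the bounded variable $\|\Delta_Z\|^2$ converges in probability to $2\pi/3$, and $E\langle\Delta_Z,\Gamma_Z\Delta_Z\rangle=O(1/p)$.

By Theorems 1 and 2, vertices drawn from $Q$ contribute at most $C\varepsilon(1/p+\varepsilon^2)$ to the projection variance of $X$ under $P_\varepsilon$, whatever the value of $L$. Their contribution to the squared projection covariance is nonnegative. Thus, for sufficiently large $L$, under $P_\varepsilon$,

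$$
\{\mathrm{Pcov}(X,Y)\}^2\ge\{1-o(1)\}\Big(\frac{2\pi\varepsilon}3\Big)^2,\qquad
\{\mathrm{Pcov}(X,X)\}^2\le\{1+o(1)\}\Big\{\frac1{3p}+\Big(\frac{2\pi\varepsilon}3\Big)^2\Big\},
$$

and similarly for $Y$. Substitution in (1) completes the proof.
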